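\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\x}{\bm x}
\newcommand{\w}{\bm w}
\newcommand{\y}{\bm y}
\newcommand{\uu}{\bm u}
\newcommand{\vv}{\bm v}
\newcommand{\lam}{\bm\lambda}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short convergence proof for the ADMM-LAP method\\ for total variation myopic deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive optics retinal images are blurred by a point spread function that is known only up to a few mixing weights. Chen, Herring, Nagy, Xi and Yu proposed the ADMM-LAP method for restoring such images with total variation regularization. Their main theorem asserts that, for a large penalty parameter, a subsequence of the iterates converges to a stationary point. We give a short, self-contained proof. The hypotheses turn out to bound the iterates before any descent has been established, and one inequality then finishes the argument. The proof drops one of the two conditions on the penalty parameter, weakens the other, and only needs the inner tolerances to tend to zero. Three constants in the original theorem are defined in one way and used in another, and we take them as they are used. With the printed definitions, we prove the theorem for weights of unit sum, the case in which the constants were derived. An explicit cycle of exact iterates shows that the printed definitions do not suffice in general.
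\end{abstract}

\section{Introduction}
A blurred image is commonly modeled as $\bm d=A\x+\text{noise}$, where $\x$ is the true image and the matrix $A$ is determined by the point spread function (PSF). In adaptive optics flood imaging of the retina, the PSF is an unknown mixture of a few known ones \cite{BM}, and the mixing weights $\w$ must be recovered together with $\x$. Such problems are called \emph{myopic}. With total variation (TV) regularization \cite{ROF}, they lead to an objective that is neither smooth nor convex.

Chen, Herring, Nagy, Xi and Yu \cite{CHNXY} minimize this objective by the alternating direction method of multipliers (ADMM), with the Linearize And Project (LAP) method \cite{HNR} as the inner solver. Their Theorem 3.1 states that a subsequence of the iterates converges to a stationary point. Its proof follows the plan of \cite{MDHY,WYZ}. It estimates the multiplier steps, shows that the augmented Lagrangian decreases, bounds that function from below, appeals to coercivity to bound the iterates, and finally bounds a subgradient by the step length.

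We know of no other proof of this theorem. Shorter arguments exist for related problems \cite{LP,MKLA,TP}, but they assume a surjective coupling matrix and obtain bounded iterates from coercivity. Lin, Yang, Chen and Ma \cite{LYCM} replace surjectivity by an error bound and still assume bounded sublevel sets. Here the coupling matrix has twice as many rows as columns. Moreover, the objective is not coercive: it stays bounded when a constant image is multiplied by $t\to\infty$ and the weights are divided by $t$.

This paper makes two contributions.
\begin{itemize}
\item We prove boundedness first, directly from the hypotheses. No lower estimate of the augmented Lagrangian and no coercivity argument is then needed, and all errors of the inner solver collapse into one term. The remaining tools are known. Controlling multiplier steps by primal steps goes back to Ames and Hong \cite{AH}, and treating $\w$ before $\x$ in the descent estimate comes from \cite{CHNXY}. As in Li and Pong \cite{LP}, we pass to the limit in the optimality conditions, so no subgradient bound is needed.
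\item We clarify what the constants in the theorem must mean. Our main result uses the inequalities that the proof in \cite{CHNXY} applies, which differ from the definitions printed there. We prove the printed version for weights of unit sum. Without that restriction it is false for exactly solved subproblems, and it remains false if any one of the three constants is taken as printed.
\end{itemize}

Section 2 describes the model. Section 3 recalls the method, proves the theorem and compares it with the printed statement. Section 4 gives the counterexample, and Section 5 concludes.

\section{Retinal imaging problem}
Let $\bm d\in\mathbb R^{n^2}$ be the observed $n\times n$ image, let $A_1,\dots,A_p$ be the known blurring matrices, and put $A(\w)=\sum_{j=1}^pw_jA_j$. The model of \cite{CHNXY} is
\begin{equation}\label{model}
\min_{(\x,\w)\in\mathcal C}\ g(\x,\w)+F(D\x),\qquad
\mathcal C=\{(\x,\w)\in\mathbb R^{n^2}\times\mathbb R^p:\ \x\ge0,\ \w\ge0\},
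\end{equation}
where $\mu,\xi>0$, $\bm e\in\mathbb R^p$ is the vector of ones, and
\[
g(\x,\w)=\frac\mu2\|A(\w)\x-\bm d\|^2+\frac\xi2(\bm e^\top\w-1)^2,\qquad
F(\y)=\sum_{i=1}^{n^2}\|\y_i\|.
\]
Of the blurring matrices we use only that no pixel is lost: the column sums of $A_1$ are at least some $\kappa>0$. For an energy preserving blur, $\kappa=1$.

\medskip\noindent\textbf{Notations}: $\|\cdot\|$ is the Euclidean norm. The matrix $D_i\in\mathbb R^{2\times n^2}$ takes the horizontal and vertical differences at pixel $i$, and $D$ stacks all the $D_i$. A vector $\y\in\mathbb R^{2n^2}$ is divided accordingly into blocks $\y_i\in\mathbb R^2$. We write $\uu=(\x,\w)$, and $\Delta\bm z^k=\bm z^{k+1}-\bm z^k$ for any sequence $\{\bm z^k\}$. Since $F$ is a sum of norms, every $\bm s\in\partial F(\y)$ satisfies $\|\bm s_i\|\le1$ and $\ip{\bm s}{\y}=F(\y)$.

\section{Optimization scheme}
In this section we recall the splitting and the algorithm, prove convergence, and then discuss the printed form of the hypotheses.

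\subsection{ADMM splitting}
With the constraint $\y=D\x$ and a penalty parameter $\beta>0$, the augmented Lagrangian of \eqref{model} is $\mathcal L_\beta=\hat\Phi+\delta_{\mathcal C}$, where $\delta_{\mathcal C}$ is the indicator function of $\mathcal C$ and
\[
\hat\Phi(\x,\w,\y,\lam)=g(\x,\w)+F(\y)-\ip{\lam}{\y-D\x}+\frac\beta2\|\y-D\x\|^2 .
\]
Thus $\mathcal L_\beta$ is a smooth function plus the convex function $F+\delta_{\mathcal C}$. Its general subdifferential is the gradient of the former plus the convex subdifferential of the latter \cite[8.8(c) and 8.12]{RW}. In particular, $0\in\partial\mathcal L_\beta(\x,\w,\y,\lam)$ whenever $\uu\in\mathcal C$ and
\begin{equation}\label{kkt}
\lam\in\partial F(\y),\qquad \nabla_{\x}g(\uu)+D^\top\lam=0,\qquad \nabla_{\w}g(\uu)=0,\qquad \y=D\x .
\end{equation}

\subsection{ADMM-LAP method}
\begin{quote}
\textbf{Algorithm 1} (ADMM-LAP \cite{CHNXY}). Given any $(\x^0,\w^0,\y^0,\lam^0)$ and tolerances $\epsilon_k\ge0$, repeat for $k=0,1,\dots$

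\textbf{Step 1.} Let $\y^{k+1}$ minimize $\hat\Phi(\x^k,\w^k,\cdot,\lam^k)$.

\textbf{Step 2.} Seek a minimizer $\uu^{k+1}\in\mathcal C$ of $\hat\Phi(\cdot,\cdot,\y^{k+1},\lam^k)$, using LAP.

\textbf{Step 3.} Accept $\uu^{k+1}$ if $\eta^{k+1}:=\nabla_{\uu}\hat\Phi(\uu^{k+1},\y^{k+1},\lam^k)$ has norm at most $\epsilon_{k+1}$. Otherwise continue Step 2.

\textbf{Step 4.} Set $\lam^{k+1}=\lam^k-\beta(\y^{k+1}-D\x^{k+1})$.
\end{quote}
As in \cite{CHNXY}, convergence statements refer to an infinite run, so every inner loop is understood to terminate. The details of LAP play no role. For $k\ge0$, the steps give
\begin{gather}
\bm s^{k+1}:=\lam^{k+1}-\beta D\Delta\x^k\in\partial F(\y^{k+1}),\label{oy}\\
\nabla_{\x}g(\uu^{k+1})+D^\top\lam^{k+1}=\eta_{\x}^{k+1},\qquad \nabla_{\w}g(\uu^{k+1})=\eta_{\w}^{k+1},\label{ou}\\
\y^{k+1}=D\x^{k+1}-\Delta\lam^k/\beta.\label{ol}
\end{gather}

The theorem involves four constants. The number $L$ is a Lipschitz constant of $\nabla_{\w}g(\x^k,\cdot)$ for all $k\ge1$. The positive numbers $a_1,a_2,C_0$ satisfy, for all $k\ge1$,
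\begin{equation}\label{const}
\begin{gathered}
a_1\|\Delta\uu^k\|^2\le\|D\Delta\x^k\|^2,\qquad
\|\Delta\lam^k\|^2\le a_2\|D^\top\Delta\lam^k\|^2,\\
\|\nabla_{\x}g(\uu^{k+1})-\nabla_{\x}g(\uu^k)\|^2\le C_0\|\Delta\uu^k\|^2 .
\end{gathered}
\end{equation}
This is how they enter the descent estimate in the proof of \cite[Lemma 3.3]{CHNXY}; see Section \ref{compare}. Theorem 3.1 of \cite{CHNXY} assumes $\sum_k\epsilon_k<\infty$ and
\begin{equation}\label{orig}
\beta a_1>\lambda_{\max}\big(A(\w^k)^\top A(\w^k)\big),\qquad \beta^2a_1-L\beta-4a_2C_0>0 .
\end{equation}
We reach its conclusion under weaker assumptions.

\begin{theorem}\label{main}
Run Algorithm 1 from an arbitrary point with $\epsilon_k\to0$, and let $L,a_1,a_2,C_0$ be as above. Suppose that $\beta^2a_1-L\beta-2a_2C_0>0$, which holds under \eqref{orig}. Then the iterates are bounded, and a subsequence converges to a point with $0\in\partial\mathcal L_\beta(\x^*,\w^*,\y^*,\lam^*)$. If $\sum_k\epsilon_k<\infty$, every cluster point has this property.
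\end{theorem}

We use two lemmas. The first needs only the constant $L$ and bounded tolerances, and it holds for every $\beta>0$.

\begin{lemma}\label{bounded}
The sequence $\{(\x^k,\w^k,\y^k,\lam^k)\}$ is bounded.
\end{lemma}
\begin{proof}
Let $k\ge1$. The first diagonal entry of the Hessian of $g(\x^k,\cdot)$ is $\mu\|A_1\x^k\|^2+\xi$, and it is at most $L$. Since $\x^k\ge0$,
\[
\kappa\|\x^k\|_1\le\|A_1\x^k\|_1\le n\sqrt{L/\mu}.
\]
Next put $\sigma=\bm e^\top\w^k\ge\|\w^k\|$ and $\bm z=A(\w^k)\x^k$. By \eqref{ou},
\[
\epsilon_k\sigma\ge\ip{\nabla_{\w}g(\uu^k)}{\w^k}=\mu\ip{\bm z}{\bm z-\bm d}+\xi\sigma(\sigma-1)\ge\xi\sigma(\sigma-1)-\frac\mu4\|\bm d\|^2,
\]
which bounds $\sigma$ and hence $\w^k$. Finally $\|\bm s_i^{k+1}\|\le1$, so \eqref{oy} bounds $\lam^{k+1}$, and then \eqref{ol} bounds $\y^{k+1}$.
\end{proof}

As $g$ is a polynomial, Lemma \ref{bounded} also shows that a finite $C_0$ exists for every $p$.

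\begin{lemma}\label{descent}
Let $\hat\Phi^k=\hat\Phi(\x^k,\w^k,\y^k,\lam^k)$ and $c=(\beta^2a_1-L\beta-2a_2C_0)/(2\beta)$. There is a constant $M$ such that
\[
\hat\Phi^{k+1}\le\hat\Phi^k-c\|\Delta\uu^k\|^2+M(\epsilon_k+\epsilon_{k+1})\qquad(k\ge1).
\]
\end{lemma}
\begin{proof}
Update the arguments of $\hat\Phi$ one at a time, in the order $\y,\w,\x,\lam$.
\begin{itemize}
\item Updating $\y$ does not increase $\hat\Phi$, by Step 1.
\item Updating $\w$ adds at most $\epsilon_k\|\Delta\w^k\|+\frac L2\|\Delta\w^k\|^2$, because the gradient at the starting point is $\eta_{\w}^k$.
\item Updating $\x$ adds at most $\epsilon_{k+1}\|\Delta\x^k\|-\frac\beta2\|D\Delta\x^k\|^2$, because $\hat\Phi$ is quadratic in $\x$ with Hessian $\succeq\beta D^\top D$, and the gradient at the end point is $\eta_{\x}^{k+1}$.
\item Updating $\lam$ adds $\|\Delta\lam^k\|^2/\beta$, by \eqref{ol}.
\end{itemize}
Subtracting two consecutive instances of \eqref{ou} and using \eqref{const} gives
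\begin{equation}\label{dual}
\|\Delta\lam^k\|^2\le a_2\big(\sqrt{C_0}\,\|\Delta\uu^k\|+\epsilon_k+\epsilon_{k+1}\big)^2 .
\end{equation}
Now add the four contributions. By \eqref{const}, the terms without a tolerance sum to at most $(L/2-\beta a_1/2+a_2C_0/\beta)\|\Delta\uu^k\|^2=-c\|\Delta\uu^k\|^2$. The others are $O(\epsilon_k+\epsilon_{k+1})$ by Lemma \ref{bounded}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The numbers $\hat\Phi^k$ are bounded, by Lemma \ref{bounded} and continuity. Hence $\liminf_k\|\Delta\uu^k\|=0$, for otherwise Lemma \ref{descent} would give $\hat\Phi^k\to-\infty$. Choose indices $k$ along which $\Delta\uu^k\to0$ and $(\uu^{k+1},\y^{k+1},\lam^{k+1})$ converges. Along them $\Delta\lam^k\to0$ by \eqref{dual}. Since $\mathcal C$ and the graph of $\partial F$ are closed, \eqref{oy}--\eqref{ol} become \eqref{kkt} in the limit.

If $\sum_k\epsilon_k<\infty$, summing the inequality of Lemma \ref{descent} gives $\Delta\uu^k\to0$ along the whole sequence, so the same argument applies to every cluster point.
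\end{proof}

\subsection{Comparison with the printed statement}\label{compare}
Theorem 3.1 of \cite{CHNXY} refers to two lemmas for its constants. Our $L$ is the one used there. We mark the printed versions of the other three with hats. The first two are defined pixel by pixel:
\[
\hat a_1\|\Delta\x^k\|^2\le\|D_i\Delta\x^k\|^2,\qquad \|\Delta\lam_i^k\|^2\le\hat a_2\|D_i^\top\Delta\lam_i^k\|^2\qquad(i=1,\dots,n^2).
\]
Like \eqref{const}, the first inequality has to be read as a condition on the run, since $D_i$ has a kernel and no $\hat a_1>0$ works for all vectors. The third constant is
\[
\hat C_0=\sqrt2\max\big\{c_1+c_2+c_3,\ \mu\lambda_{\max}\big(A(\w^{k+1})^\top A(\w^{k+1})\big)\big\},
\]
where $c_1,c_2,c_3$ are explicit quantities that vanish if $A_1=A_2$. It is derived as a Lipschitz constant of $\nabla_{\x}g$ along the iterates, for weights of the form $(w,1-w)$.

These definitions do not imply \eqref{const}. The first says nothing about $\Delta\w^k$, the second ignores cancellation in $D^\top\Delta\lam^k=\sum_iD_i^\top\Delta\lam_i^k$, and the third lacks a square. For weights of unit sum, the setting in which $\hat C_0$ is derived, the printed theorem is nevertheless true, and none of the three constants is needed. The proof is the classical energy estimate for convex ADMM \cite[Appendix A]{Boyd}, with homogeneity in place of convexity.

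\begin{proposition}\label{unit}
Suppose that $L$ is finite, $\sum_k\epsilon_k<\infty$, and $\bm e^\top\w^k=1$ for all $k\ge1$. Then for every $\beta>0$ the iterates are bounded and every cluster point is stationary.
\end{proposition}
\begin{proof}
Boundedness is Lemma \ref{bounded}. If $\bm e^\top\w=1$, then $\ip{\nabla_{\x}g}{\x}=\ip{\nabla_{\w}g}{\w}$, because $A(\w)\x$ is bilinear. So \eqref{ou} gives $\ip{\lam^k}{D\x^k}=O(\epsilon_k)$. Put $\bm q^k=\lam^k-\beta D\x^k$. By \eqref{oy} and \eqref{ol},
\[
\bm q^{k+1}=\lam^k-\beta\y^{k+1}=\bm s^{k+1}-\beta D\x^k,\qquad \Delta\bm q^k=\beta(D\x^k-\y^{k+1}).
\]
Pairing the first expression for $\bm q^{k+1}$ with $D\x^k$ and the second with $\y^{k+1}$, we find
\[
\|\bm q^{k+1}\|^2-\|\bm q^k\|^2+\|\Delta\bm q^k\|^2=2\ip{\bm q^{k+1}}{\Delta\bm q^k}=2\beta\ip{\lam^k}{D\x^k}-2\beta F(\y^{k+1}).
\]
Summing over $k$ shows that $F(\y^{k+1})\to0$ and $\Delta\bm q^k\to0$. Hence $\y^k$, $D\x^k$ and $\Delta\lam^k$ tend to zero, and \eqref{oy}--\eqref{ol} give \eqref{kkt} at every cluster point.
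\end{proof}

The proof also shows that this case is degenerate, since the limiting images have zero total variation. The case of practical interest is that of Theorem \ref{main}.

\section{Numerical example}
We now show that the printed constants cannot replace those of \eqref{const} in general. In the example, Step 2 returns an exact global minimizer, so the test in Step 3 is passed for any tolerances. We do not trace the inner LAP steps. The convergence proof in \cite{CHNXY}, like ours, uses only the feasibility of their output and that test.

\begin{example}
Let $n=256$, $p=2$ and $A_1=A_2=I$, with periodic forward differences. Let $\vv_0$ be the constant image $1/n$, and let $\vv$ have the value $(\sqrt2/n)\cos(\pi j/8)$ throughout column $j$. These images are orthonormal, and
\[
D^\top D\vv=\omega\vv,\qquad \omega=4\sin^2(\pi/16)=0.152\ldots,\qquad 0<\|D_i\vv\|\le\sqrt{2\omega}/n\quad\text{for all }i.
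\]
Put $\sigma_+=1.2$, $\sigma_-=0.78$, $\ell_\pm=\sigma_\pm(21\mp\sigma_\pm)$ and $b=\ell_+-\ell_-=6.7716$. For $0<\tau\le1/50$, set
\begin{gather*}
\mu=1/\tau,\qquad \xi=99\tau,\qquad \bm d=\tau(2\vv_0+21\vv),\qquad \beta=b/(\omega\tau),\\
\x_\pm=\tau(2\vv_0/\sigma_\pm\pm\vv),\qquad \w_\pm=\sigma_\pm\bm e/2,\qquad \y_\pm=0,\qquad \lam_\pm=\ell_\pm D\vv/\omega .
\end{gather*}
Both points are feasible because $2/\sigma_\pm>\sqrt2$. Neither is stationary, because $\y_\pm\ne D\x_\pm$.

\smallskip\noindent\emph{The iteration alternates between the two points.} Start from the point with subscript $\mp$. Every block of $\lam_\mp+\beta D\x_\mp=(\ell_\mp\mp b)D\vv/\omega$ has norm at most $31\sqrt{2/\omega}/n<1$, so Step 1 returns $\y=0$. The data residual at $\uu_\pm$ is $\bm r_\pm=\sigma_\pm\x_\pm-\bm d=\tau(\pm\sigma_\pm-21)\vv$. Hence, at $(\uu_\pm,0,\lam_\mp)$,
\[
\nabla_{\x}\hat\Phi=(-\ell_\pm+\ell_\mp\pm b)\vv=0,\qquad \nabla_{\w}\hat\Phi=\tau(100\sigma_\pm-99\mp21)\bm e=0 .
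\]
Change $\x_\pm$ by $\bm h$ and the sum of the weights by $\theta$, and put $t=\ip{\vv}{\bm h}$. The linear terms cancel. Dropping the squared change of the residual, we see that $\hat\Phi$ increases by at least
\[
\mu\theta\ip{\bm r_\pm}{\bm h}+\frac\xi2\theta^2+\frac\beta2\|D\bm h\|^2\ge-22|\theta t|+\frac{99\tau}2\theta^2+\frac b{2\tau}t^2\ge0,
\]
since $99b>22^2$. So $\uu_\pm$ is a global minimizer in Step 2. Step 4 returns $\lam_\mp+\beta D\x_\pm=\lam_\pm$.

\smallskip\noindent\emph{The constants.} Along the cycle $\|\Delta\x^k\|^2<5\tau^2$, and $\rho=\|\Delta\uu^k\|^2$ lies between $0.0882$ and $0.0902$. The Hessian in $\w$ is $\tau(100+4/\sigma_\pm^2)\bm e\bm e^\top$, and $D_iD_i^\top\succeq I$. We may therefore take $L=214\tau$ and
\begin{align*}
a_1&=4\omega\tau^2/\rho, & a_2&=1/\omega, & C_0&=b^2/\rho\in(500,520),\\
\hat a_1&=\tfrac45\min_i\|D_i\vv\|^2, & \hat a_2&=1, & \hat C_0&=1.44\sqrt2/\tau .
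\end{align*}
Also $\lambda_{\max}(A(\w^k)^\top A(\w^k))\le1.44$.

As $\tau\to0$, we have $\beta\hat a_1\to\infty$ and $\beta^2\hat a_1$ grows like $\tau^{-2}$, whereas $L\beta$, $C_0$ and $\hat C_0$ are $O(1/\tau)$. So for small $\tau$, \eqref{orig} holds with $\hat a_1$ in place of $a_1$, whichever versions of the other two constants are used. In particular, it holds with all three printed constants.

Now keep $a_1$ and let $\tau=1/50$. Then $\beta a_1>300\tau=6$, which gives the first condition in \eqref{orig} and $L<\frac34\beta a_1$. Since $\beta^2a_1=4C_0/\omega$, $\omega<1/4$ and $\hat C_0<102$,
\[
\beta^2a_1-L\beta>C_0/\omega>\max\{4\hat a_2C_0,\ 4a_2\hat C_0\}.
\]
So \eqref{orig} also holds if only $a_2$, or only $C_0$, is replaced by its printed version. In each case, no subsequence of the iterates converges to a stationary point.
\end{example}

\section{Conclusion}
We have proved subsequence convergence of ADMM-LAP from a direct bound on the iterates and one descent inequality. The theorem holds with the constants in the form \eqref{const} in which the original proof uses them, and the example shows that none of the three can be returned to its printed form. As in \cite{CHNXY}, these constants refer to the run of the algorithm. We have not obtained a threshold for $\beta$ that can be computed from the data alone.

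\end{document}
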